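\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\DeclareMathOperator{\curl}{curl}
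\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}
\title[Band gaps at a material resonance]{Band Gaps of Dispersive Photonic Crystals at a Material Resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study lossless Lorentz photonic crystals immediately below a pole of the permittivity, where infinitely many bands accumulate. The crystal consists of separated Lipschitz inclusions of any size and shape in a connected homogeneous background. We cover both polarizations in two dimensions and the full Maxwell system in three dimensions. The share of the frequencies occupied by bands is governed by the crystal with perfectly conducting inclusions. It is $0$ if the pole lies in a gap of that crystal and $1$ if it lies in the interior of a band, up to an error of order $\delta^{1/2}$ within distance $\delta$ of the pole. At a simple band edge it is $1/2$, in the logarithmic sense in general and in the ordinary sense for smooth inclusions. If the pole lies in a gap, at a simple edge, or sufficiently close to one, then infinitely many band gaps accumulate at it. Close to such an edge, the order $\delta^{1/2}$ is sharp. Finally, we construct from any lossless Lorentz material a three-dimensional crystal with infinitely many complete band gaps.
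\end{abstract}

\maketitle

{\tiny{\bf Key words.} nonlinear eigenvalue problem, photonic crystals, Lorentz model, band gaps, skin effect}\\
\indent
{\tiny{\bf AMS subject classifications.} {\bf 35P30}, {\bf 35Q61}, {\bf 47A56}, {\bf 78A48}}

\section{Introduction}
Photonic crystals are periodic composites built to suppress light in certain frequency ranges, the \emph{band gaps}~\cite{JoaJWM08,Kuc01}. Many of the materials in use are dispersive. In the lossless Lorentz model, the permittivity is a rational function of the squared frequency with real poles, so that the Bloch modes solve a nonlinear PDE eigenvalue problem. Altmann and Froidevaux~\cite{AltF20} linearize this problem on operator level and analyze the inverse power method for it. They keep the frequency away from the poles and point out that the linearization destroys compactness. Indeed, for every wave vector, infinitely many eigenvalues accumulate at each pole from below~\cite{EngLT17}. A computed band diagram resolves only finitely many of them. It cannot tell whether the remaining bands overlap and fill a left neighborhood of the pole, or whether gaps persist. This question is the topic of the present paper.
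\medskip

Flat bands below a resonance have been observed numerically~\cite{KuzMM97}, and they were related to the bands of a perfect metal crystal on physical grounds in~\cite{HuaBJNF03}. On the rigorous side, Engstr\"om, Langer, and Tretter~\cite{EngLT17} prove variational principles and bound a gap \emph{above} a pole. Accumulation of eigenvalues for absorptive materials is treated in~\cite{EngT18}. Alexopoulos and Davies~\cite{AleD23} describe the hierarchy of gaps at a pole in one dimension, using the explicit dispersion relation. In higher dimensions, they consider scalar models with small inclusions and follow finitely many selected branches~\cite{AleD23,AleD26}. For non-dispersive media, a high contrast opens gaps in a bounded frequency window~\cite{FigK96,HemL00}. The number of gaps at high frequencies is the subject of the Bethe--Sommerfeld problem, see~\cite{Par08} and, for counterexamples with rough coefficients,~\cite{AmmGQ26}. We are not aware of a result in dimension two or three that controls all bands near a pole for a fixed crystal.

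We obtain such a result for separated Lipschitz inclusions in a connected homogeneous background. It holds for TM modes, TE modes, and the three-dimensional Maxwell system, and involves no small parameter. Let $p$ be a pole, $\sigma$ the Bloch spectrum, and $I_\delta=(p-\delta,p)$. We compare with the linear problem in which the inclusions are perfect conductors. Theorem~\ref{thm:main} shows that there are three regimes.
\begin{itemize}
\item If $p$ lies in a gap of the perfectly conducting crystal, then $|\sigma\cap I_\delta|\le C\delta^{3/2}$, and at least $c\,\delta^{-1/2}$ gaps meet $I_\delta\setminus I_{\delta/2}$.
\item If $p$ is a simple band edge (Definition~\ref{def:edge}), then $\sigma$ has logarithmic density $1/2$ at $p$. For smooth inclusions, $|\sigma\cap I_\delta|/\delta\to1/2$.
\item If $p$ lies in the interior of a band, then $|I_\delta\setminus\sigma|\le C\delta^{3/2}$.
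\end{itemize}
This covers all positions of the pole outside a discrete set. In the first two regimes, there are infinitely many gaps. Theorem~\ref{thm:near} shows that this remains true on both sides of a simple edge, close to it, and that the exponent $3/2$ is sharp there. In particular, every two-dimensional crystal of this kind has infinitely many TM gaps once it is scaled down sufficiently. We also construct a three-dimensional crystal with infinitely many complete gaps.

The difficulty is that the inclusion does not converge to a perfect conductor as the frequency approaches the pole from below. It is transparent and passes through infinitely many internal resonances, about which little is known for general shapes. Our proof never looks at them. At the complex point $p+i\delta$, the inclusion is a good conductor with skin depth $\delta^{1/2}$. Passivity makes its response a Herglotz function, and so this information carries over to most real frequencies in $I_\delta$. An exact reduction then treats all wave vectors at once. The individual tools are classical. For the skin effect we refer to~\cite{CalDP10,HadJN08}, the difference quotient technique on Lipschitz domains is that of Savar\'e~\cite{Sav98}, and the distribution of boundary values of Herglotz functions goes back to Boole and Kolmogorov, cf.~\cite{AizW15}.
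\medskip

Section~\ref{sect:prelim} fixes the setting and introduces the perfectly conducting crystal. Complex frequencies are considered in Section~\ref{sect:skin} and real frequencies in Section~\ref{sect:real}. The main theorems follow in Section~\ref{sect:main}, and Section~\ref{sect:example} contains the crystal with complete gaps.

\section{Preliminaries}\label{sect:prelim}
We first collect the assumptions on the crystal. Afterwards, we recall the linearization and define the comparison problem.

\subsection{General setting}
The following two assumptions are in force throughout the paper.

\begin{assumption}[Geometry]\label{ass:geo}
Let $d\in\{2,3\}$ and let $\Gamma\subset\R^d$ be a lattice. The inclusion $\Omega_2$ is a non-empty bounded open Lipschitz set. The translates $\overline{\Omega}_2+\gamma$, $\gamma\in\Gamma$, are pairwise disjoint, and the complement of their union is connected.
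\end{assumption}

We write $\Omega=\R^d/\Gamma$ and $\Omega_1=\Omega\setminus\overline\Omega_2$, and $\chi_j$ is the indicator function of $\Omega_j$. The $L^2$ inner products on $\Omega$ and $\Omega_j$ are $(\cdot,\cdot)$ and $(\cdot,\cdot)_j$, with norms $\norm{\cdot}$ and $\norm{\cdot}_j$. They are linear in the first argument.

\begin{assumption}[Material]\label{ass:mat}
The permeability is $1$, and the permittivity is $1$ in $\Omega_1$. In $\Omega_2$, it depends on the squared frequency $\lambda$ through
\[
 \eps_2(\lambda)=\alpha_2+\sum_{\ell=1}^L\frac{\xi_\ell^2}{\eta_\ell^2-\lambda}
\]
with $L\ge1$, $\alpha_2>0$, $\xi_\ell>0$, and distinct $\eta_\ell>0$.
\end{assumption}

Any other constant background is obtained by rescaling $\lambda$. The poles are not ordered, so we may focus on $p:=\eta_1^2$. With $b_\ell=\xi_\ell\eta_\ell$ and $\Xi=\sum_\ell\xi_\ell^2$, we have
\begin{equation}\label{eq:t}
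 t(\lambda):=\lambda\eps_2(\lambda)=\alpha_2\lambda-\Xi+\sum_{\ell=1}^L\frac{b_\ell^2}{\eta_\ell^2-\lambda}=\frac{b_1^2}{p-\lambda}+O(1)\quad\text{as }\lambda\to p.
\end{equation}
In particular, $\imag t(z)\ge\alpha_2\imag z$ in the upper half-plane. We set $I_\delta=(p-\delta,p)$ and $I=I_{\delta_0}$, where $\delta_0<p/2$ is so small that $I$ contains no pole and $t>0$ on $I$. We decrease $\delta_0$ when necessary. Positive constants $c,C$ may change from line to line, and $|\cdot|$ also denotes the Lebesgue measure.

The fields are either scalar functions or vector fields, regarded as $0$-forms or $1$-forms. Let $\cD$ be the exterior derivative, i.e., $\nabla$ or $\curl$, and put $\cA=\cD^*\cD$. If $\cA u=\lambda u$ on an open set and $\lambda\ne0$, then $u$ is divergence free in the vector case. Thus, in both cases $-\Delta u=\lambda u$ and $u$ is analytic.

For $k$ in the Brillouin zone $\cK=\R^d/\Gamma^*$, let $\cH_k$ be the space of locally square integrable fields with $u(x+\gamma)=e^{ik\cdot\gamma}u(x)$. Let $\V_k=\{u\in\cH_k:\cD u\in L^2_{\rm loc}\}$ with the graph norm. A \emph{Bloch mode} is a field $0\neq u\in\V_k$ with
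\begin{equation}\label{eq:evp}
 (\cD u,\cD v)=\lambda\,(u,v)_1+t(\lambda)\,(u,v)_2\qquad\text{for all }v\in\V_k.
\end{equation}
The spectrum $\sigma$ is the set of all $\lambda>0$, other than the poles, for which a Bloch mode exists for some $k$. By a \emph{gap} we mean a connected component of $I\setminus\sigma$.

\subsection{Examples}
In all physical examples, $u$ is the electric field.

\begin{example}[TM and TE modes]
Let $d=2$ and consider propagation in the plane of periodicity. For scalar $u=E_3$, equation~\eqref{eq:evp} is the TM problem of~\cite[Sect.~4]{AltF20}. For $u=(E_1,E_2)$, it is the TE problem.
\end{example}

\begin{example}[Maxwell system]
For $d=3$ and vector fields, \eqref{eq:evp} reads $\curl\curl u=\lambda\eps u$. Here, every gap is complete, since no restriction is placed on direction or polarization.
\end{example}

\subsection{Operator formulation}
We write~\eqref{eq:evp} as $\cT_k(\lambda)u=0$ in $\V_k^*$, where $\cT_k(\lambda)=\cA-\lambda\chi_1-t(\lambda)\chi_2$.

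\begin{lemma}\label{lem:fredholm}
Let $\beta\in L^\infty(\Omega)$ be supported in $\Omega_1$ with $0\le\beta\le p/2$. For $\lambda$ in a complex neighborhood of $I$, the operator $\cT_k(\lambda)+\beta$ is Fredholm with index $0$.
\end{lemma}
\begin{proof}
The scalar case follows from Rellich's theorem. In the vector case, write $u=w+\nabla\phi$ with divergence-free $w$. The map $u\mapsto w$ is bounded from $\V_k$ into $H^1$ and hence compact into $\cH_k$. Testing with $w-\nabla\phi$ gives $\norm{\cD w}^2+(m\nabla\phi,\nabla\phi)$ up to compact terms. The real part of $m=\lambda\chi_1+t(\lambda)\chi_2-\beta$ has a positive lower bound, so this form is coercive up to a compact term.
\end{proof}

After conjugation with $e^{ik\cdot x}$, the operator $\cT_k(\lambda)$ is continuous in $(k,\lambda)$. Thus, $\sigma\cap I$ is closed in $I$. As in~\cite{AltF20,EngLT17}, $\cT_k(\lambda)$ is the Schur complement of the self-adjoint pencil
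\[
 \mathbb A_k-\lambda\mathbb I=
 \begin{bmatrix}\cA+\Xi\chi_2&-\mathbf b^*\\-\mathbf b\chi_2&\mathbf A\end{bmatrix}
 -\lambda\begin{bmatrix}\chi_1+\alpha_2\chi_2&\\&\mathbf I\end{bmatrix}
\]
on $\cH_k\times L^2(\Omega_2)^L$, where $\mathbf b=(b_\ell)$ and $\mathbf A=\operatorname{diag}(\eta_\ell^2)$. By Lemma~\ref{lem:fredholm}, the spectrum of this pencil in $I$ belongs to $\sigma$. This bounds the length of the gaps.

\begin{lemma}\label{lem:quasi}
If $y=p-\lambda>0$ is small, then $\dist(\lambda,\sigma)\le Cy^{3/2}$.
\end{lemma}
\begin{proof}
Fix $0\ne\phi\in C_c^\infty(\Omega_2)$ and put $t=t(\lambda)$. Let $u=\phi e^{i\sqrt t x_1}$ in the scalar case. In the vector case, let $u=\curl(\phi e^{i\sqrt t x_1}e_3)$, read as a planar field if $d=2$. Then $f=(\cA-t)u$ satisfies $\norm f\le Cy^{-1/2}\norm u$. For $\mathbf x=(\mathbf A-\lambda)^{-1}\mathbf bu+b_1^{-1}f\,\mathbf e_1$ we obtain
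\[
 (\mathbb A_k-\lambda\mathbb I)[u;\mathbf x]=[0;\,y\,b_1^{-1}f\,\mathbf e_1].
\]
The right-hand side has norm at most $Cy^{1/2}\norm u$, whereas $\norm{\mathbf x}\ge cy^{-1}\norm u$. The spectral theorem gives the claim.
\end{proof}

\subsection{The perfectly conducting crystal}
Let $\V_k^\infty=\{u\in\V_k:u=0\text{ in }\Omega_2\}$. This is the quasiperiodic version of $H^1_0(\Omega_1)$ or $H_0(\curl;\Omega_1)$. Let $\cA_k^\infty$ be the self-adjoint operator on $L^2(\Omega_1)$ defined by the form $(\cD u,\cD v)$ on $\V_k^\infty$.

In the vector case, $\cA_k^\infty$ vanishes on the space $\cG_k$ of gradients of quasiperiodic $H^1_0(\Omega_1)$ functions. In the scalar case, we set $\cG_k=\{0\}$. On $\cG_k^\perp$, the operator has compact resolvent~\cite{Web80}, with eigenvalues $0\le E_1(k)\le E_2(k)\le\dots$. After conjugation with $e^{ik\cdot x}$, the resolvent is norm continuous in $k$. By Friedrichs' inequality, so is the projection onto $\cG_k$. Hence, the $E_n$ are continuous. Their ranges are the \emph{bands}, and $\Sigma^\infty$ denotes the union of the bands.

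\begin{definition}[Simple edge]\label{def:edge}
A number $E_*>0$ is a \emph{simple edge} if it is a simple eigenvalue $E_n(k_*)$ of $\cA_{k_*}^\infty$ for some $k_*$, and if it is an eigenvalue of $\cA_k^\infty$ only for the finitely many images $k$ of $k_*$ under the group generated by $k\mapsto-k$ and the symmetries of the crystal.
\end{definition}

Since $d\ge2$, the function $E_n-E_*$ has a constant sign $\varsigma\in\{\pm1\}$ in a punctured neighborhood of $k_*$. Thus, $E_*$ separates a band from a gap. The extremum is allowed to be degenerate.

\begin{example}\label{exp:bottom}
In the scalar case, $\min\Sigma^\infty$ is positive and a simple edge with $k_*=0$. Indeed, if $u$ is an eigenfunction at this level, then $|u|$ is a periodic minimizer of the Rayleigh quotient. It is positive in the connected background, and equality in $|\nabla|u||\le|\nabla u|$ forces $u$ to have constant phase.
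\end{example}

\section{The Skin Effect at Complex Frequencies}\label{sect:skin}
In this section, we compare the inclusion with a perfect conductor for spectral parameters
\begin{equation}\label{eq:quadrant}
 z=p+\delta e^{i\vartheta},\qquad 0<\delta\le\delta_0,\quad 0\le\vartheta\le\pi/2.
\end{equation}
A single wave vector suffices for this purpose.

\subsection{A reference problem}
Fix an open neighborhood $O$ of $\overline\Omega_2$ whose translates have disjoint closures. A field with compact support in $O$ is identified with its $k$-quasiperiodic continuation, for any $k$. Choose real $\theta_0,\theta_1\in C_c^\infty(O)$ with $\theta_0=1$ near $\overline\Omega_2$ and $\theta_1=1$ near $\supp\theta_0$. Let $K\subset O\setminus\overline\Omega_2$ be a compact set containing $\supp\nabla\theta_0$ in its interior.

Let $\beta$ be a small positive multiple of the indicator function of a ball in $\Omega\setminus\overline O$. By analyticity, no eigenfunction of $\cA_0^\infty$ for the value $p$ vanishes on this ball. First-order perturbation theory thus allows us to choose $\beta<p/2$ such that $p$ is not in the spectrum of $\cA_0^\infty+\beta$. For $z$ near $p$, we set $R^\infty(z)=(\cA_0^\infty+\beta-z)^{-1}$, extended by zero to $\Omega_2$. Further, we define on $\V_0$
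\begin{align*}
 a_z(u,v)&=(\cD u,\cD v)+(\beta u,v)-z\,(u,v)_1-t(z)\,(u,v)_2,\\
 \norm u_\delta^2&=\norm{\cD u}^2+\norm u^2+\delta^{-1}\norm u_2^2 .
\end{align*}
For $\imag z>0$, the inverse $R(z)=(\cT_0(z)+\beta)^{-1}$ exists by the Lax--Milgram lemma. By Lemma~\ref{lem:fredholm} and the analytic Fredholm theorem, it extends meromorphically across $I$ and is self-adjoint there.

\begin{lemma}[Stability]\label{lem:stab}
For $z$ as in~\eqref{eq:quadrant}, $R(z)$ exists and
\[
 \norm u_\delta\le C\sup_{0\ne v\in\V_0}\frac{|a_z(u,v)|}{\norm v_\delta}\qquad\text{for all }u\in\V_0.
\]
\end{lemma}
\begin{proof}
We have $-t(z)=b_1^2\delta^{-1}e^{-i\vartheta}+O(1)$, which yields the G\aa rding inequality
\begin{equation}\label{eq:garding}
 \real\big(e^{i\pi/4}a_z(u,u)\big)\ge c\norm u_\delta^2-C\norm u^2 .
\end{equation}
If the estimate fails, there are $z_j\to p$ and $u_j$ with $\norm{u_j}_{\delta_j}=1$ for which the supremum tends to zero. Every weak limit $u$ in $\V_0$ lies in $\V_0^\infty$ and solves $(\cA_0^\infty+\beta-p)u=0$. Hence, $u_j\rightharpoonup0$. We show $\norm{u_j}\to0$, which contradicts~\eqref{eq:garding}.

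In the scalar case, this is Rellich's theorem. Otherwise, write $u_j=w_j+\nabla\phi_j$ as in Lemma~\ref{lem:fredholm}. Then $\norm{w_j}\to0$ and therefore $\norm{\nabla\phi_j}_2\to0$. Poincar\'e's inequality on the components of $\Omega_2$ and an extension operator give $\psi_j\in H^1(\Omega)$ with $\nabla\psi_j=\nabla\phi_j$ in $\Omega_2$ and $\norm{\nabla\psi_j}\to0$. The field $v_j=\nabla(\phi_j-\psi_j)\in\V_0^\infty$ satisfies $\cD v_j=0$ and $\norm{v_j-u_j}\to0$. Thus, $((z_j-\beta)u_j,v_j)=-a_{z_j}(u_j,v_j)\to0$ implies $\norm{u_j}\to0$.

For real $z$, the form is Hermitian, so the estimate also gives invertibility.
\end{proof}

\subsection{Surface currents}
Let $g\in\cH_0$ be supported in $K$ and put $u^\infty=R^\infty(p)g$. The current induced on the perfect conductor is the functional
\[
 J(v)=(\cD u^\infty,\cD v)+((\beta-p)u^\infty-g,v),\qquad v\in\V_0.
\]
It vanishes on $\V_0^\infty$ and on all fields that vanish near $\partial\Omega_2$.

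\begin{lemma}\label{lem:current}
We have $|J(v)|\le C\delta^{1/4}\norm g\,\norm v_\delta$ for all $v\in\V_0$ and $0<\delta\le\delta_0$.
\end{lemma}
\begin{proof}
By a partition of unity, we may assume that $v$ is supported in a small ball $B$ centered on $\partial\Omega_2$. The concentric ball $3B$ lies in $O\setminus K$. There is an open truncated cone $\Lambda$, shorter than the radius of $B$, with $(\Omega_2\cap3B)+\Lambda\subset\Omega_2$. Write $u=u^\infty$ and $\tau_h\omega=\omega(\cdot+h)$. We first show
\begin{equation}\label{eq:besov}
 \norm{\tau_h\omega-\omega}^2_{L^2(2B)}\le C|h|\,\norm g^2\qquad\text{for }h\in\Lambda,\ \omega\in\{u,\cD u\}.
\end{equation}
With the interior product $\iota_h$ and $N_h\omega=\int_0^1\tau_{rh}\iota_h\omega\,dr$, Cartan's formula gives $\tau_h\omega-\omega=\cD N_h\omega+N_h\cD\omega$. Take $0\le\theta\in C_c^\infty(3B)$ with $\theta=1$ on $2B$, and put $q=\theta N_h\omega$. Then
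\[
 \theta(\tau_h\omega-\omega)=\cD q-\cD\theta\wedge N_h\omega+\theta N_h\cD\omega .
\]
In particular, $\cD q\in L^2$. Moreover, $q$ vanishes in $\Omega_2$, and $q$ as well as the last two terms have norm at most $C|h|\norm g$. We test the equation for $u$ with $q$ if $\omega=\cD u$, and with $\cD q$ if $\omega=u$. This gives $(\omega,\cD q)=p\,(u,q)$ and $(\omega,\cD q)=0$, respectively. (For scalar $\omega=u$, we have $q=0$.) Hence, both terms on the right of
\[
 \int\theta|\tau_h\omega-\omega|^2=\int(\tau_{-h}\theta-\theta)|\omega|^2-2\real\,(\omega,\theta(\tau_h\omega-\omega))
\]
are bounded by $C|h|\norm g^2$, which proves~\eqref{eq:besov}.

Now choose a real $\phi\in C_c^\infty(\Lambda)$ with integral one and define the mollifier $\cM v=\int\phi(h)\,\tau_{\sqrt\delta h}v\,dh$. From~\eqref{eq:besov} and $\int\nabla\phi=0$ we get
\[
 \norm{\cM^*\omega-\omega}_{L^2(B)}\le C\delta^{1/4}\norm g,\qquad
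 \norm{\nabla\cM^*\omega}_{L^2(B)}\le C\delta^{-1/4}\norm g .
\]
The smooth field $\cM(\chi_1v)$ vanishes in $\Omega_2$. Therefore,
\begin{align*}
 J(v)&=J(v-\cM v)+J(\cM(\chi_2v))\\
 &=(\cD u-\cM^*\cD u,\cD v)-p\,(u-\cM^*u,v)+(\cD^*\cM^*\cD u-p\cM^*u,v)_2 .
\end{align*}
This is at most $C\norm g\big(\delta^{1/4}\norm v_{\V_0}+\delta^{-1/4}\norm v_2\big)$ in modulus.
\end{proof}

\subsection{Distance to the perfect conductor}
The central object of the paper is the function
\[
 F_g(z)=(R(z)g,g)-(R^\infty(p)g,g).
\]
It is a Herglotz function, i.e., holomorphic with non-negative imaginary part for $\imag z>0$. Indeed, $u=R(z)g$ satisfies
\begin{equation}\label{eq:passive}
 \imag F_g(z)=\imag z\,\norm u_1^2+\imag t(z)\,\norm u_2^2 .
\end{equation}

\begin{proposition}\label{prop:skin}
Let $g$ be supported in $K$ and let $z$ be as in~\eqref{eq:quadrant}.
\begin{enumerate}
\item[(a)] We have $|F_g(z)|\le C\delta^{1/2}\norm g^2$.
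\item[(b)] If $J\ne0$, then $\imag F_g(p+i\delta)\ge c\,\delta^{1/2}$ for small $\delta$, where $c$ depends on $g$.
\item[(c)] If $J\ne0$ and $\partial\Omega_2$ is smooth, then $F_g(z)=c_g(z-p)^{1/2}+O(\delta^{3/4})$ with $c_g>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The error $e=R(z)g-u^\infty$ solves
\[
 a_z(e,v)=-J(v)+(z-p)(u^\infty,v).
\]
Lemmas~\ref{lem:stab} and~\ref{lem:current} give $\norm e_\delta\le C\delta^{1/4}\norm g$. By the definition of $J$,
\[
 F_g(z)=(e,g)=a_z(e,u^\infty)+(z-p)(e,u^\infty)-\overline{J(e)} .
\]
Since $J(u^\infty)=0$, we have $a_z(e,u^\infty)=(z-p)\norm{u^\infty}^2$. Thus,
\begin{equation}\label{eq:FJ}
 F_g(z)=-\overline{J(e)}+O(\delta)\norm g^2,
\end{equation}
and Lemma~\ref{lem:current} proves the claim.

(b) Let $z=p+i\delta$ and $u=R(z)g$, and fix a smooth $v$ with $J(v)\ne0$. Since $e\to0$ in $\V_0$, the equation for $u$ shows $t(z)(u,v)_2\to J(v)$. Choose $\psi\in C_c^\infty(\Omega_2)$ with $|\nabla^j\psi|\le C\delta^{-j/2}$ for $j\le2$, equal to one outside a boundary layer of volume $O(\delta^{1/2})$. Since $\cA u=t(z)u$ in $\Omega_2$,
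\[
 |t(z)(u,v)_2|\le|(u,\cA(\psi v))_2|+|t(z)(u,(1-\psi)v)_2|\le C\delta^{-3/4}\norm u_2 .
\]
Hence, $\norm u_2\ge c\delta^{3/4}$. The claim follows from~\eqref{eq:passive} and $\imag t(z)\ge c/\delta$.

(c) Let $\varrho$ be the signed distance to $\partial\Omega_2$, positive in $\Omega_2$, and $\nu=\nabla\varrho$. By elliptic regularity, $u^\infty|_{\Omega_1}$ is smooth up to $\partial\Omega_2$. Let $H$ be a smooth form, supported near $\partial\Omega_2$, with the same boundary values as $\cD u^\infty|_{\Omega_1}$. Put $j=\iota_\nu H$. Green's formula gives $J(v)=\int_{\partial\Omega_2}j\cdot\overline v$ for smooth $v$, and we have $\iota_\nu(\nu\wedge j)=j$.

Let $\kappa=(-t(z))^{1/2}$, so that $\real\kappa\ge c\delta^{-1/2}$. The boundary layer field $e_0=-\kappa^{-1}e^{-\kappa\max(\varrho,0)}j$ satisfies, with uniform error terms,
\[
 \cD e_0=\chi_2e^{-\kappa\varrho}\,\nu\wedge j+O(\delta^{1/2}),\qquad
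 \cD^*(e^{-\kappa\varrho}\nu\wedge j)=\kappa e^{-\kappa\varrho}j+O(1)\ \text{ in }\Omega_2 .
\]
We apply Green's formula in $\Omega_2$. The term $\kappa(e^{-\kappa\varrho}j,v)_2$ cancels against $\kappa^2(e_0,v)_2$, and we find $a_z(e_0,v)=-J(v)+O(\delta^{1/2})\norm v_\delta$. Lemma~\ref{lem:stab} gives $\norm{e-e_0}_\delta\le C\delta^{1/2}$. By~\eqref{eq:FJ} and Lemma~\ref{lem:current},
\[
 F_g(z)=\kappa^{-1}\norm j^2_{L^2(\partial\Omega_2)}+O(\delta^{3/4}).
\]
Finally, $\kappa^{-1}=b_1^{-1}(z-p)^{1/2}+O(\delta^{3/2})$.
\end{proof}

\begin{remark}\label{rem:uniform}
Let $p=\eta_1^2$ vary in a small neighborhood of a fixed value, while the geometry, $\beta$, and the other material parameters stay fixed. Then $\delta_0$ and the constants in Lemmas~\ref{lem:stab} and~\ref{lem:current} and in Proposition~\ref{prop:skin}(a) can be chosen uniformly. For this, let $p$ depend on $j$ in the proof of Lemma~\ref{lem:stab}. The same holds in~(b) for a fixed $g$, because $J(v)$ is continuous in $p$. The constants of the next section are then uniform as well.
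\end{remark}

\section{Return to Real Frequencies}\label{sect:real}
We now show that, for $\lambda\in I$, the dispersive crystal is equivalent to the perfectly conducting one plus a perturbation that does not depend on $k$. This perturbation is small for most $\lambda$. The poles of $R$ form a discrete subset of $I$, which we disregard from now on.

\subsection{A perturbed conductor}
Put $Q(\lambda)=R(\lambda)-R^\infty(\lambda)$. This operator is self-adjoint, and the fields in its range solve $\cA u=\lambda u$ in $O\setminus\overline\Omega_2$. Its Schwartz kernel therefore satisfies the elliptic equation
\begin{equation}\label{eq:kernel}
 (\Delta_x+\Delta_y+2\lambda)\,Q(x,y)=0\qquad\text{in }(O\setminus\overline\Omega_2)^2
\end{equation}
and is smooth there. Let $\zeta=1-\theta_0$. The commutator $\cC=[\cA,\zeta]=-\cC^*$ is a first-order operator with coefficients supported in $\supp\nabla\theta_0$. We define
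\[
 S(\lambda)=\cC^*Q(\lambda)\,\cC,\qquad W(\lambda)=S(\lambda)\big(1+R^\infty(\lambda)S(\lambda)\big)^{-1}.
\]
The operator $S$ is self-adjoint and has a smooth kernel. For a small fixed $r_0$ and $\norm S\le r_0$, the operator $W$ is well defined and self-adjoint, with $\norm{W-S}\le C\norm S^2$ and $\norm W\le2\norm S$. Both kernels are supported in $(\supp\nabla\theta_0)^2$, so $S$ and $W$ act on every $\cH_k$.

\begin{lemma}[Reduction]\label{lem:reduction}
Let $\norm{S(\lambda)}\le r_0$ and $k\in\cK$. Then~\eqref{eq:evp} has a non-trivial solution if and only if $\lambda$ is an eigenvalue of $\cA_k^\infty-W(\lambda)$.
\end{lemma}
\begin{proof}
We omit the argument $\lambda$. Multiplying out shows that $R_W=R^\infty+R^\infty SR^\infty$ is a right inverse, and by self-adjointness the inverse, of $\cA_0^\infty+\beta-\lambda-W$.

Let $f$ be smooth and supported in $\supp\nabla\theta_1$. Both $R$ and $R^\infty$ map $f+\cC R^\infty f$ to $\zeta R^\infty f$. Hence, $Q\cC R^\infty f=-Qf$ and $SR^\infty f=\cC Qf$. Since $Qf$ solves the homogeneous equation in $\Omega_1$, we also have $R^\infty\cC Qf=\zeta Qf$. Together, $R_Wf=R^\infty f+\zeta Qf$, and thus
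\begin{equation}\label{eq:outside}
 R_Wf=Rf\qquad\text{outside }\supp\theta_0 .
\end{equation}

Let $u$ be a Bloch mode and $f=[\cA,\theta_1]u$. Since $\beta=0$ in $O$, we have $Rf=\theta_1u$. By~\eqref{eq:outside}, $R_Wf$ has compact support in $O$, and we may regard it as $k$-quasiperiodic. Then $v=R_Wf+(1-\theta_1)u$ satisfies $(\cA_k^\infty-\lambda-W)v=f-f=0$. Moreover, $v=u$ outside $\supp\theta_0$. If $v$ were zero, then $f=0$ and $\theta_1u=Rf=0$, and so $u=0$.

Conversely, let $v$ be an eigenfunction of $\cA_k^\infty-W$ and $f=[\cA,\theta_1]v$. Since $\theta_1W=W\theta_1=W$, we have $R_Wf=\theta_1v$. The same argument shows that $u=Rf+(1-\theta_1)v$ is a Bloch mode.
\end{proof}

\subsection{Size of the perturbation}
The passage from $p+i\delta$ to the real axis rests on the following classical weak-type estimate. We include its short proof.

\begin{lemma}\label{lem:weak}
The boundary values of a Herglotz function $F$ satisfy
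\[
 \big|\{\lambda\in I_\delta:|F(\lambda)|\ge r\}\big|\le4\pi\delta\,|F(p+i\delta)|/r\qquad\text{for all }r>0.
\]
\end{lemma}
\begin{proof}
The harmonic function $\real\big(F/(F+ir)\big)$ takes values in $[0,1]$. It is bounded by $|F|/r$, and it is at least $1/2$ where $|F|\ge r$. It is the Poisson integral of its boundary values, and the Poisson kernel of the point $p+i\delta$ is at least $1/(2\pi\delta)$ on $I_\delta$.
\end{proof}

\begin{proposition}\label{prop:small}
For all $r>0$ and $\delta\le\delta_0$, we have
\[
 \big|\{\lambda\in I_\delta:\norm{S(\lambda)}>r\}\big|\le C\delta^{3/2}/r .
\]
\end{proposition}
\begin{proof}
We may assume $r\ge\delta^{1/2}$. For $g$ supported in $K$ and $\lambda\in I_\delta$,
\begin{equation}\label{eq:QF}
 (Q(\lambda)g,g)=F_g(\lambda)+O(\delta)\norm g^2 .
\end{equation}
Lemma~\ref{lem:weak}, Proposition~\ref{prop:skin}(a), and polarization give
\[
 \big|\{\lambda\in I_\delta:|(Q(\lambda)f,g)|>r\}\big|\le C\delta^{3/2}/r
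\]
for all $f,g$ supported in $K$ with norm at most one.

Let $0\le\phi\le1$ be a smooth function supported in $K$ and equal to one near $\supp\nabla\theta_0$. Let $g_m$, $m\in\Z^d$, be the products of $\phi$ with the orthonormal Fourier basis of a cube containing $O$, taken for each component of the field. The weights $\mu_m=(1+|m|)^{d+1}$ satisfy $\sum\mu_m^{-1}<\infty$. Hence, outside a set of measure $C\delta^{3/2}/r$, we have
\[
 |(Q(\lambda)g_m,g_{m'})|\le r\mu_m\mu_{m'}\qquad\text{for all }m,m'.
\]
For these $\lambda$, the kernel $\phi(x)Q(x,y)\phi(y)$ is bounded by $Cr$ in a fixed Sobolev space of negative order. Interior estimates for~\eqref{eq:kernel} bound its $C^2$ norm on $(\supp\nabla\theta_0)^2$ by $Cr$. Thus, $\norm{S(\lambda)}\le Cr$, and it remains to rescale $r$.
\end{proof}

\subsection{Perturbed band functions}
Assume $\norm{S(\lambda)}\le r\le r_0$, with $r_0$ so small that $\norm W\le\lambda/2$. Write $W$ in blocks with respect to $\cG_k^\perp\oplus\cG_k$. Eliminating the component in $\cG_k$ turns the problem of Lemma~\ref{lem:reduction} into the one for $\cA_k^\infty-W_k$ on $\cG_k^\perp$, where
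\[
 W_k=W_{11}-W_{12}(\lambda+W_{22})^{-1}W_{21}.
\]
This operator is self-adjoint, continuous in $k$, and bounded by $4r$. The ordered eigenvalues $E_n(k;\lambda)$ of $\cA_k^\infty-W_k$ are thus continuous in $k$, and
\begin{equation}\label{eq:bands}
 |E_n(k;\lambda)-E_n(k)|\le4r .
\end{equation}
A Bloch mode exists at $(k,\lambda)$ if and only if $\lambda=E_n(k;\lambda)$ for some $n$. Near a simple edge, this condition reduces to the sign of one scalar function.

\begin{lemma}\label{lem:edge}
Let $E_*$ be a simple edge with normalized eigenfunction $w\in\V^\infty_{k_*}$. Put $g=\cC w$, $F=F_g$, and
\[
 X(\lambda)=\varsigma\,\big(p-E_*+F(\lambda)\big).
\]
There are $r_1>0$ and a positive function $\varpi(r)=o(r)$, $r\to0$, such that the following holds for $|p-E_*|\le r_1$. The current $J$ associated with $g$ is not zero. Moreover, if $r\le r_1$, $\lambda\in I_{r^2}$, and $\norm{S(\lambda)}\le r$, then
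\[
 X(\lambda)>\varpi(r)\ \Longrightarrow\ \lambda\in\sigma,\qquad
 X(\lambda)<-\varpi(r)\ \Longrightarrow\ \lambda\notin\sigma .
\]
\end{lemma}
\begin{proof}
For $p=E_*$, we have $u^\infty=-\theta_0w$. If $J$ were zero, then $w$, extended by zero, would solve $\cA w=E_*w$ in all of $\R^d$. By analyticity, it would vanish. So $J\ne0$, and this persists for $p$ near $E_*$.

Let $N$ be a small closed ball about $k_*$ on which $E_n$ is simple and $\varsigma(E_n-E_*)$ is positive except at $k_*$. All eigenvalues $E_m(k)$ stay at a distance $c>0$ from $E_*$, unless $m=n$ and $k$ lies in the interior of $N$ or of one of its symmetric images. The set of $k$ admitting a Bloch mode at $\lambda$ is invariant under the symmetries and under $k\mapsto-k$. By~\eqref{eq:bands}, for small $r_1$, we thus have $\lambda\in\sigma$ if and only if $\lambda$ lies in the interval $E_n(N;\lambda)$.

One endpoint of this interval lies on the side $\varsigma$ of $E_*$ at a distance of at least $c/2$, and hence beyond $\lambda$. The other one is attained at a point $k$ with $|E_n(k)-E_*|\le8r$, so that $k\to k_*$ as $r\to0$. First-order perturbation theory gives, uniformly on $N$,
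\[
 E_n(k;\lambda)=E_n(k)-(Sw_k,w_k)+O(r^2)
\]
with the normalized eigenfunctions $w_k$. Up to a phase, $w_k\to w$ in $L^2(O)$ as $k\to k_*$. Using $\varsigma(E_n(k)-E_*)\ge0$ for one bound and the choice $k=k_*$ for the other, we see that this endpoint equals $E_*-(Sw,w)+o(r)$. Finally, $\lambda=p+O(r^2)$, and~\eqref{eq:QF} gives $(Sw,w)=(Qg,g)=F(\lambda)+O(r^2)$.
\end{proof}

\section{The Density of Bands and Gaps}\label{sect:main}
We are now in the position to prove the main results.

\subsection{Three regimes}
The following theorem applies to scalar and vector fields alike.

\begin{theorem}\label{thm:main}
Given Assumptions~\ref{ass:geo} and~\ref{ass:mat}, let $p$ be a pole of $\eps_2$.
\begin{enumerate}
\item[(i)] If $p\notin\Sigma^\infty$, then $|\sigma\cap I_\delta|\le C\delta^{3/2}$ for small $\delta$, and at least $c\,\delta^{-1/2}$ gaps meet $I_\delta\setminus I_{\delta/2}$.
\item[(ii)] If $p$ is a simple edge, then
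\[
 \lim_{\delta\to0}\frac1{\log(1/\delta)}\int_{\sigma\cap(I\setminus I_\delta)}\frac{d\lambda}{p-\lambda}=\frac12 .
\]
If, in addition, $\partial\Omega_2$ is smooth, then $|\sigma\cap I_\delta|/\delta\to1/2$.
\item[(iii)] If $p$ lies in the interior of a band of $\Sigma^\infty$, then $|I_\delta\setminus\sigma|\le C\delta^{3/2}$ for small~$\delta$.
\end{enumerate}
In cases~(i) and~(ii), infinitely many gaps accumulate at $p$.
\end{theorem}
\begin{proof}
(i) Fix $r\le r_0$ with $8r\le\dist(p,\Sigma^\infty)$ and let $\delta\le r$. By~\eqref{eq:bands}, no $\lambda\in I_\delta$ with $\norm{S(\lambda)}\le r$ belongs to $\sigma$. Proposition~\ref{prop:small} gives the bound on the measure. Hence, the gaps fill a subset of $I_\delta\setminus I_{\delta/2}$ of measure at least $\delta/4$ for small $\delta$. By Lemma~\ref{lem:quasi}, each of these gaps has length at most $C\delta^{3/2}$.

(iii) Fix $n$ and $r\le r_0$ with $\min E_n+8r\le p\le\max E_n-8r$, and let $\delta\le r$. If $\lambda\in I_\delta$ and $\norm{S(\lambda)}\le r$, then the continuous function $E_n(\cdot\,;\lambda)$ takes values on both sides of $\lambda$. So $\lambda\in\sigma$, and we conclude again by Proposition~\ref{prop:small}.

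(ii) Let $F$ be as in Lemma~\ref{lem:edge}. By Proposition~\ref{prop:skin},
\begin{equation}\label{eq:twosided}
 c\,\delta^{1/2}\le\imag F(p+i\delta)\le|F(p+i\delta)|\le C\delta^{1/2}.
\end{equation}
Take $M\ge1$ and $r=M\delta^{1/2}$. In $I_\delta$, the sets $\sigma$ and $\{\varsigma F>0\}$ can differ only where $\norm S>r$ or $|F|\le\varpi(r)$. We apply Proposition~\ref{prop:small} to the first condition, and Lemma~\ref{lem:weak} for the Herglotz function $-1/F$ to the second. The two sets then differ by a measure of at most
\[
 C\delta\,\big(M^{-1}+\delta^{-1/2}\varpi(M\delta^{1/2})\big).
\]
Letting $\delta\to0$ and then $M\to\infty$ shows that they differ by a set of density zero at $p$. Such a set also has logarithmic density zero. It thus suffices to prove the two assertions for the set $\{F<0\}$ in place of $\sigma$.

Let $\phi(x)\in[0,1]$ denote the boundary values of $\pi^{-1}\arg F(p+x)$. For almost all $x\in(-\delta_0,0)$, $\phi(x)$ equals one if $F(p+x)<0$ and zero otherwise. On $(p,p+\delta_0)$, the function $F$ is real analytic by Lemma~\ref{lem:stab}. It is increasing there and tends to zero at $p$ by Proposition~\ref{prop:skin}(a). Hence, $\phi=0$ on $(0,\delta_0)$. The Herglotz representation of $\log F$, see~\cite{GesT00}, now gives
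\begin{align*}
 \log|F(p+i\delta)|&=\mathrm{const}+\int_\R\Big(\frac x{x^2+\delta^2}-\frac x{x^2+1}\Big)\phi(x)\,dx\\
 &=-\int_\delta^{\delta_0}\phi(-y)\,\frac{dy}y+O(1).
\end{align*}
By~\eqref{eq:twosided}, the left-hand side is $\frac12\log\delta+O(1)$. This proves the first assertion.

For a smooth boundary, consider the harmonic functions $z\mapsto\pi^{-1}\arg F(p+\delta z)$, which take values in $[0,1]$. By Proposition~\ref{prop:skin}(c), they converge to $(2\pi)^{-1}\arg z$ in the first quadrant, and therefore in the whole upper half-plane. Their boundary values $\phi(\delta\,\cdot)$ thus converge weak-$*$ to one half times the indicator function of $(-\infty,0)$. Integration over $(-1,0)$ proves the second assertion.

Finally, in cases~(i) and~(ii), both $\sigma$ and its complement accumulate at $p$ from below. Since $\sigma\cap I$ is closed in $I$, there are infinitely many gaps.
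\end{proof}

\begin{corollary}\label{cor:TM}
Let $d=2$. If $p\le\min\Sigma^\infty$ for the TM problem, then infinitely many TM gaps accumulate at $p$. For every inclusion and every material, this holds at all poles once the crystal is scaled down sufficiently.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Example~\ref{exp:bottom}. Scaling the crystal by a factor $a$ multiplies $\Sigma^\infty$ by $a^{-2}$.
\end{proof}

\subsection{Poles close to an edge}
We now show that the exceptional sets in~(i) and~(iii) can be as large as the bounds allow. In particular, bands of density one may still be separated by infinitely many gaps.

\begin{theorem}\label{thm:near}
Given Assumptions~\ref{ass:geo} and~\ref{ass:mat}, let $E_*$ be a simple edge. Fix all material parameters except $p=\eta_1^2$, with $\eta_\ell^2\ne E_*$ for $\ell\ge2$. There are $s_0,c,C>0$ such that, if $0<s:=|p-E_*|\le s_0$ and $\delta$ is small enough depending on $s$, then
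\[
 c\,\frac{\delta^{3/2}}s\le\min\big\{|\sigma\cap I_\delta|,\,|I_\delta\setminus\sigma|\big\}\le C\,\frac{\delta^{3/2}}s .
\]
In particular, infinitely many gaps accumulate at $p$.
\end{theorem}
\begin{proof}
By Remark~\ref{rem:uniform}, the constants of Sections~\ref{sect:skin} and~\ref{sect:real} are independent of $p$. The upper bound follows from the proof of Theorem~\ref{thm:main}(i) and~(iii) with $r=s/8$.

For the lower bound, let $F$ be as in Lemma~\ref{lem:edge} and put
\[
 m_\pm(y)=|\{\lambda\in I_y:\pm F(\lambda)>3s\}| .
\]
Lemma~\ref{lem:weak} gives $m_\pm(y)\le Cy^{3/2}/s$. Consider the harmonic functions
\[
 h_-=\pi^{-1}\arg(F+3s),\qquad h_+=1-\pi^{-1}\arg(F-3s),
\]
which take values in $[0,1]$. On $I$, their boundary values are the indicator functions of $\{\pm F>3s\}$. By Proposition~\ref{prop:skin}(a), they vanish on a right neighborhood of $p$ that depends on $s$. By~\eqref{eq:twosided}, $h_\pm(p+i\delta)\ge c\,\delta^{1/2}/s$ for small $\delta$.

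For $A\ge1$, split the Poisson integral into the part over $I_{A\delta}$, the dyadic pieces of $I\setminus I_{A\delta}$, and the rest. This yields
\[
 c\,\frac{\delta^{1/2}}s\le\frac{m_\pm(A\delta)}{\pi\delta}+CA^{-1/2}\,\frac{\delta^{1/2}}s+C_s\,\delta .
\]
We fix a large $A$, independent of $s$, and rename $A\delta$ as $\delta$. Then $m_\pm(\delta)\ge c_1\delta^{3/2}/s$ for small $\delta$.

By Proposition~\ref{prop:small}, we can fix $M\ge1$ such that the set $\{\norm S>Ms\}$ has measure at most $\frac12c_1\delta^{3/2}/s$ in $I_\delta$. Choose $s_0$ with $Ms_0\le r_1$ and $\varpi(Ms)\le s$ for $s\le s_0$, and let $\delta\le(Ms)^2$. If $\pm F(\lambda)>3s$ and $\norm{S(\lambda)}\le Ms$, then $\pm\varsigma X(\lambda)>2s$. By Lemma~\ref{lem:edge}, these points belong to $\sigma$ for one choice of the sign, and to its complement for the other. Both sets thus have measure at least $\frac12c_1\delta^{3/2}/s$ in $I_\delta$.
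\end{proof}

\section{A Crystal with Infinitely Many Complete Gaps}\label{sect:example}
For vector fields, a gap in $\Sigma^\infty$ has to be created by the geometry. We use metallic islands with strong capacitive coupling, a design due to Sievenpiper et al.~\cite{Sie98}. For gaps generated by perfectly conducting traps in two dimensions, see~\cite{KhrK13}.

Let $\Gamma=\Z^d$, and let $Y$ be the connected mesh formed by the bars
\[
 \{x:\dist(x_j,\Z)<\tfrac18\text{ for all }j\ne i\},\qquad i=1,\dots,d.
\]
For $0<h<1/8$, we cut the mesh into crosses by setting $\Omega_2=Y\cap(-\frac12+h,\frac12-h)^d$. Assumption~\ref{ass:geo} is satisfied. The background consists of $U=\Omega\setminus\overline Y$ and $d$ slits
\[
 B_i=\{x:|x_i-\tfrac12|<h,\ |x_j|<\tfrac18\text{ for }j\ne i\}.
\]
Each slit is bounded by two conducting plates and by lateral faces adjacent to $U$.

\begin{proposition}\label{prop:cross}
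There are $c,C>0$, independent of $h$ and $k$, such that $E_d(k)\le Ch$ and $E_{d+1}(k)\ge c$ in the vector case, and $E_1(k)\ge c$ in the scalar case.
\end{proposition}
\begin{proof}
The scalar bound is Friedrichs' inequality, since $\Omega_2$ contains a fixed cube. We turn to vector fields.

\emph{Upper bound.} Write $y=x-e_i/2=(y_i,y')$ and $P=(-\frac18,\frac18)^{d-1}$. Let $\phi_i$ be the function $y_i/(h+\dist(y',P))$, truncated at $\pm1$. Let $\theta(y)$ be a cutoff supported in $(-\frac14,\frac14)^d$ and equal to one on $[-\frac3{16},\frac3{16}]^d$. The fields $u_i=\theta\nabla\phi_i$ belong to $\V_k^\infty$ and have disjoint supports. Since $\nabla\phi_i$ is bounded on $\supp\nabla\theta$ uniformly in $h$, so is $\curl u_i$. Moreover, $\int_{B_i}u_i\cdot e_i=2|P|$. The projection onto $\cG_k^\perp$ changes neither the curl nor the integrals of the $i$th component over $B_i$. Hence, the projection $u$ of $\sum\alpha_iu_i$ satisfies $\norm u^2\ge c|\alpha|^2/h$ and $\norm{\curl u}^2\le C|\alpha|^2$. The min-max principle gives $E_d(k)\le Ch$.

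\emph{The uncut mesh.} We claim that $\norm v\le C\norm{\curl v}$ for all divergence-free, $k$-quasiperiodic $v\in H_0(\curl;U)$, uniformly in $k$. By compactness, it suffices to exclude non-zero fields with $\curl v=0$. The zero extension of such a field is a gradient $\nabla\psi$ on $\R^d$. Since $Y$ is connected, we may assume $\psi=0$ on $Y$. Then $\psi$ is $k$-quasiperiodic, and $\operatorname{div}v=0$ forces $v=0$.

\emph{Lower bound.} Let $u\in\V_k^\infty\cap\cG_k^\perp$. By the previous step, we can solve $\curl\curl v=u$ in $U$ with $v\in H_0(\curl;U)$. Then $H_0=\curl v$ depends linearly on $u$ and satisfies $\curl H_0=u$ in $U$ and $\norm{H_0}\le C\norm u$. We extend it to $\Omega$ by a bounded extension operator for $H(\curl)$, see~\cite{HipLZ12}, conjugated with $e^{ik\cdot x}$. The field $G=u-\curl H_0$ is divergence free in $\Omega_1$, vanishes in $U$, and satisfies $\norm G_1\le C\norm u$. We impose on $u$ the $d$ linear conditions $\int_{B_i}G\cdot e_i=0$.

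Extend $G|_{B_i}$ to a periodic field by reflections. Across the lateral faces, where the normal trace vanishes, we take the normal component odd and the tangential components even. Across the plates, we do the opposite. The result is divergence free, has mean zero, and has periods at most $1/2$. So $H_i=\curl(-\Delta)^{-1}G$ satisfies $\curl H_i=G$ and $\norm{H_i}_{L^2(B_i)}\le C\norm G_{L^2(B_i)}$. By symmetry, its tangential trace vanishes on the lateral faces, and we extend $H_i|_{B_i}$ by zero to $\Omega_1$.

Now $H=H_0+\sum_iH_i$ satisfies $\curl H=u$ in $\Omega_1$. Hence,
\[
 \norm u^2=(H,\curl u)_1\le C\norm u\,\norm{\curl u}.
\]
This holds on a subspace of codimension at most $d$, which proves $E_{d+1}(k)\ge c$.
\end{proof}

\begin{corollary}\label{cor:complete}
Consider any material satisfying Assumption~\ref{ass:mat} and any of its poles $p$. For small $h$ and a suitable lattice constant, the three-dimensional crystal of crosses has infinitely many complete gaps accumulating at $p$. They fill $I_\delta$ up to a set of measure $O(\delta^{3/2})$. For $d=2$, the same holds for the common gaps of the TM and TE problems.
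\end{corollary}
\begin{proof}
Choose $h$ with $Ch<c$ and a lattice constant $a$ with $Ch<a^2p<c$. Then $p\notin\Sigma^\infty$, for $d=2$ in both polarizations. Theorem~\ref{thm:main}(i) bounds the measure of the spectrum, and for $d=2$ that of the union of the two spectra. By Lemma~\ref{lem:quasi}, the spectrum accumulates at $p$, so there are infinitely many gaps.
\end{proof}

\section{Conclusion}
For separated lossless Lorentz inclusions, we have determined the density of the Bloch spectrum below a pole, for all positions of the pole outside a discrete set. It equals $0$, $1/2$, or $1$, where the value $1/2$ is a logarithmic density unless the inclusion is smooth. Which case occurs is decided by a linear Hermitian eigenvalue problem without dispersion. In the first two cases, and for poles close to a simple edge, infinitely many gaps accumulate at the pole.

Some questions remain open. If the pole lies inside a band and far from its edges, we bound the total length of the gaps but do not decide whether their number is finite. Band edges that are not simple are not covered. Neither are damped materials, whose poles leave the real axis.

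\end{document}
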